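\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\Rub}{R_{\mathrm{ub}}}

\begin{document}
\title{\bf A Simple Proof of the Constant Gap for the Symmetric Gaussian
Interference Channel with Partial Unidirectional Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real two-user symmetric Gaussian Interference Channel (IC) is studied
when one encoder can talk to the other over a noiseless link of limited
capacity. Bagheri, Motahari, and Khandani determined its sum-capacity to
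within two bits per real dimension for weak interference and one bit for
strong interference. A simpler proof is given here, which also lowers these
gaps to $3/2$ and $1/2$ bits. No cooperative codeword is transmitted:
the shared message only selects the common codebooks of an ordinary
Han-Kobayashi scheme. The converse rests on one elementary entropy
inequality and uses no capacity theorem for the cognitive radio channel. The
lower and upper bounds have three matching terms each, so the gap can be read
off term by term. The same comparison recovers the two-bit guarantee for the
original universal power allocation. The Generalized Degrees of Freedom and
the one-bit gap in the noise-limited regime also follow.
\end{abstract}

\section{Introduction}
Transmitters that share a band can reduce the damage caused by interference
in two ways. One is to let each receiver decode a part of the unwanted
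signal, as in the Han-Kobayashi (HK) scheme \cite{HK}. Etkin, Tse, and Wang
\cite{ETW} showed that a fixed form of this scheme comes within a constant of
the capacity region of the Gaussian IC. The other is to exchange data before
transmission. This paper concerns the combination of the two on the Symmetric
IC with Unidirectional Cooperation (SICUC).

\textbf{\emph{Prior Works}}. Bagheri, Motahari, and Khandani \cite{BMK}
approximated the sum-capacity of the SICUC to within two bits for weak
interference, and to within one bit for strong interference and in the
noise-limited regime. They add a cooperative codeword to the HK signals. For
weak interference, this gives a three-user Multiple Access Channel (MAC) with
seven constraints, which their \emph{universal} Power Allocation (PA) reduces
to a minimum of five sum-rates. Strong interference is divided into three
cases, each with its own PA. Their converse combines genie-aided and cut-set
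bounds with the capacity theorems of \cite{Wu} and \cite{MYK} for the
Cognitive Radio Channel (CgRC). For cooperation in both directions, schemes
that also use zero-forcing give the symmetric sum-capacity to within $2.13$
bits \cite{BMK2} and the capacity region of the general complex channel to
within $6.5$ bits \cite{WT}.

Indexing codebooks by a shared message goes back to Slepian and Wolf
\cite{SW} and Willems \cite{Willems}, and is combined with HK coding in
\cite{JXG}. The closest precedent for the scheme below is due to Vaze and
Varanasi \cite{VV}. They proved that independent inputs come within one bit
of the capacity region of the Gaussian IC with common information. In that
model both receivers must decode the shared message, whereas the SICUC has no
such requirement.

\textbf{\emph{Contribution}}. The main result of \cite{BMK} is proved from
standard random coding and basic entropy inequalities. There are three
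simplifications.
\begin{enumerate}
\item Independent inputs, as in \cite{VV}, remove the cooperative codeword
and its PA. One scheme serves all channel parameters, and its common layer
has only two kinds of error event.
\item One entropy inequality yields both the genie-aided bound and a
replacement for the CgRC bound.
\item The private power is set equal to a quantity that occurs in both of
these bounds. The gap analysis then needs no cases and no optimization.
\end{enumerate}
The gap is at most $3/2$ bits for all parameters (Theorem~\ref{th:all}), and
at most $1/2$ bit for strong interference once the private messages are
switched off (Theorem~\ref{th:strong}). Since Theorem~1 of \cite{BMK} is
stated for the universal PA, that statement is proved as well
(Theorem~\ref{th:univ}). The side results of \cite{BMK} on its full
cooperation PA and on very large link capacities are not revisited.

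Section II fixes the model. Section III derives the two bounds and compares
them for all parameters. Sections IV and V specialize to weak and strong
interference. Sections VI and VII treat the Generalized Degrees of Freedom
(GDOF) and the noise-limited regime, and Section VIII concludes.

\textbf{\emph{Notation}}. Boldface letters are vectors in $\mathbb{R}^n$, and
$\{i,j\}=\{1,2\}$. Rates are in bits per real dimension, and
$C(t)\triangleq\frac12\log_2(1+t)$.

\section{System Model}
The received signals are
\begin{equation}
\by_i=\bx_i+\sqrt a\,\bx_j+\bz_i,\qquad i\in\{1,2\},
\end{equation}
where $a\ge0$ and the noise $\bz_i\sim\mathcal N(0,I_n)$ is independent of
the messages. The messages $m_1,m_2$ are independent and uniform, with rates
$R_1,R_2$. Before transmission, encoder 1 sends to encoder 2 a function $q$
of $m_1$ that takes at most $2^{nC_{12}}$ values. The inputs are
\begin{equation}
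\bx_1=f_1(m_1),\quad \bx_2=f_2(m_2,q),\quad \|\bx_i\|^2\le nP,
\end{equation}
with $P>0$. Receiver $i$ estimates $m_i$ from $\by_i$. The sum-capacity $\Cs$
is the supremum of $R_1+R_2$ over rate pairs for which both average error
probabilities can be made to vanish as $n\to\infty$. Each error probability
involves only one noise vector, so $\bz_1$ and $\bz_2$ are taken to be
independent.

Two abbreviations are used throughout:
\begin{equation}
b\triangleq(1+\sqrt a)^2,\qquad D\triangleq\frac{P}{1+aP}.
\end{equation}
Note that $D\le P$ and $aD\le1$. Since $b\le2(1+a)$ and
$C(2t)\le C(t)+\frac12$ for $t\geq0$,
\begin{equation}\label{eq:half}
C(bP)\le C(P+aP)+\tfrac12 .
\end{equation}

\section{Arbitrary Interference ($a\ge0$)}
\subsection{Achievable Sum-Rate}\label{sec:ach}
Fix a private power $p\in[0,P]$. Split the messages as $m_1=(q,c_1,l_1)$ and
$m_2=(c_2,l_2)$. The part $q$ has rate $R_q\le C_{12}$ and is sent over the
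link. Each common part $c_i$ has rate $R_w$, and each private part $l_i$ has
rate $R_u$. Encoder $i$ transmits
\begin{equation}
\bx_i=\bw_i(q,c_i)+\bu_i(l_i).
\end{equation}
All codewords are drawn independently, with i.i.d.\ $\mathcal N(0,P-p)$
entries for $\bw_i(q,c_i)$ and i.i.d.\ $\mathcal N(0,p)$ entries for
$\bu_i(l_i)$. Thus $q$ chooses a pair of common codebooks and takes no power
of its own.

Decoding is by joint typicality \cite[Chs.~9 and 15]{CT}. In Gaussian noise,
the transmitted codewords pass this test with probability tending to one. If
some of them are replaced by independent copies, they pass with probability
at most $2^{-n(C(\rho)-\delta)}$. Here $\rho$ is the total received power of
the replaced codewords divided by the noise power, and $\delta>0$ is
arbitrarily small.

Each receiver first decodes $(q,c_1,c_2)$, with both private signals counted
as noise. The two common signals then have signal-to-noise ratios $t$ and
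$at$, where
\begin{equation}\label{eq:t}
t\triangleq\frac{P-p}{1+p+ap}.
\end{equation}
A wrong triple replaces either one common codeword or both. It replaces just
one only if $q$ and one of $c_1,c_2$ are correct, and there are at most
$2\cdot2^{nR_w}$ such triples. There are $2^{n(2R_w+R_q)}$ triples in all. By
the union bound, decoding is reliable if
\begin{equation}\label{eq:two}
R_w<\min\{C(at),C(t)\},\quad 2R_w+R_q<C(t+at).
\end{equation}
Receiver $i$ then subtracts the common signals and decodes $l_i$, which is
reliable if $R_u<C\big(p/(1+ap)\big)$. A part whose rate bound is zero is
omitted. The power constraint is met in the usual way, by reducing the
variances by an arbitrarily small amount and sending zero in the event, of
vanishing probability, that $\|\bx_i\|^2>nP$.

Taking the supremum of $2R_u+2R_w+R_q$ gives $\Cs\ge R(P,p)$, where
\begin{multline}\label{eq:raw}
R(P,p)\triangleq2C\Big(\frac{p}{1+ap}\Big)+\min\big\{C(t+at),\\
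C_{12}+2C(at),\ C_{12}+2C(t)\big\}.
\end{multline}
By the identity $C\big(r/(1+r')\big)=C(r+r')-C(r')$, this is
\begin{equation}\label{eq:R}
R(P,p)=\min\{A_1,A_2,A_3\}-2C(ap),
\end{equation}
with
\begin{equation}\label{eq:A}
\begin{aligned}
A_1&=C(P+aP)+C(p+ap),\\
A_2&=C_{12}+2C(aP+p),\\
A_3&=C_{12}+2C(P+ap).
\end{aligned}
\end{equation}

\subsection{Upper Bounds}
It is shown next that $\Cs\le\Rub\triangleq\min\{B_1,B_2,B_3\}$, where
\begin{equation}\label{eq:B}
\begin{aligned}
B_1&=C(bP)+C(D),\\
B_2&=C_{12}+2C(aP+D),\\
B_3&=C_{12}+2C(P).
\end{aligned}
\end{equation}
The bounds $B_2$ and $B_3$ appear in \cite{BMK}, while $B_1$ is a relaxed
form of the expression found for the IC with feedback in \cite{ST}. Fix any
code, and introduce the genie signals of \cite{ETW}:
\begin{equation*}
\bs_i\triangleq\sqrt a\,\bx_i+\bz_j=\by_j-\bx_j .
\end{equation*}
Recall that $\E\|\be\|^2\le n(1+r)$ implies $h(\be)-h(\bz_i)\le nC(r)$,
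because the Gaussian distribution maximizes entropy.

\begin{lemma}\label{lem}
Let $T$ be a function of the messages such that $\bx_1$ and $\bx_2$ are
independent given $T$. Put $\tilde\bx_k=\bx_k-\E[\bx_k|T]$ and
$V_k=\frac1n\E\|\tilde\bx_k\|^2$, so that $V_k\le P$. Then
\begin{equation*}
h(\by_i|T)-h(\bs_i|T)\le nC(aV_j+D).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Subtracting from $\by_i-\sqrt aD\,\bs_i$ its conditional mean given $T$
leaves
\begin{equation*}
\be=(1-aD)\tilde\bx_i+\sqrt a\,\tilde\bx_j+\bz_i-\sqrt aD\,\bz_j .
\end{equation*}
The four summands are uncorrelated, and $(1-aD)^2P+aD^2=D$. Hence
$\E\|\be\|^2\le n(1+aV_j+D)$. By the chain rule, and since conditioning does
not increase entropy,
\begin{align*}
h(\by_i|T)-h(\bs_i|T)&=h(\by_i|\bs_i,T)-h(\bs_i|\by_i,T)\\
&\le h(\be)-h(\bs_i|\bx_i,\by_i,T)\\
&=h(\be)-h(\bz_j)\\
&\le nC(aV_j+D).
\end{align*}
The third line holds because $\bz_j$ is independent of $(\bx_i,\by_i,T)$.
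\end{IEEEproof}

Write $L\triangleq n(R_1+R_2-\epsilon_n)$, where $\epsilon_n\to0$ collects
the terms from Fano's inequality.

\subsubsection{Conditioning on $m_1$}
Since $m_1$ determines $\bx_1$,
\begin{align}
L&\le I(m_1;\by_1)+I(m_2;\by_2|m_1)\nonumber\\
&=\big[h(\by_1)-h(\bz_2)\big]
+\big[h(\by_2|m_1)-h(\bs_2|m_1)\big].\label{eq:cog}
\end{align}
The triangle inequality gives $\|\bx_1+\sqrt a\,\bx_2\|^2\le nbP$, so the
first bracket is at most $nC(bP)$. Lemma~\ref{lem} with $T=m_1$, for which
$V_1=0$, bounds the second by $nC(D)$. This proves $\Cs\le B_1$.

\subsubsection{Conditioning on $q$}
Given $q$, the messages remain independent \cite{Willems}, and $\bx_i$ is a
function of $m_i$. Therefore
\begin{equation*}
I(m_i;\by_i|q)=h(\by_i|q)-h(\bs_j|q).
\end{equation*}
As $H(m_1,m_2)=H(q)+H(m_1|q)+H(m_2|q)$,
\begin{align}
L&\le nC_{12}+I(m_1;\by_1|q)+I(m_2;\by_2|q)\label{eq:q}\\
&=nC_{12}+\sum_{i=1}^2\big[h(\by_i|q)-h(\bs_i|q)\big].\nonumber
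\end{align}
Lemma~\ref{lem} with $T=q$ gives $\Cs\le B_2$. The same independence yields
\begin{align*}
I(m_i;\by_i|q)&\le I(m_i;\by_i|m_j,q)\\
&\le h(\bx_i+\bz_i)-h(\bz_i)\le nC(P),
\end{align*}
so (\ref{eq:q}) also gives $\Cs\le B_3$.

\subsection{Gap Analysis}
Comparing (\ref{eq:A}) with (\ref{eq:B}) suggests the choice $p=D$. This is
the private power that the method of Telatar and Tse \cite{TT} gives for the
IC without cooperation.

\begin{theorem}\label{th:all}
For all $P>0$, $a\ge0$, and $C_{12}\ge0$,
\begin{equation*}
\Rub-\tfrac32\le R(P,D)\le\Cs\le\Rub .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Only the first inequality remains. For $p=D$,
\begin{equation*}
A_1\ge B_1-\tfrac12,\qquad A_2=B_2,\qquad A_3\ge B_3,
\end{equation*}
where the first relation follows from (\ref{eq:half}). The term subtracted in
(\ref{eq:R}) is $2C(aD)\le2C(1)=1$.
\end{IEEEproof}

\section{Weak Interference Regime ($a\le1$)}
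Theorem~\ref{th:all} already improves on the two-bit approximation of $\Cs$.
This section shows that the guarantee for the particular scheme of
\cite{BMK} follows from the same formulas.

\subsection{Universal PA}
That scheme is defined for $a\le1\le aP$. Encoder $i$ sends
$\bv(q)+\bw_i(c_i)+\bu_i(l_i)$, from independent Gaussian codebooks, with the
same $\bv$ at both encoders. The three powers are $P_w/b$, $P_w$, and $1/a$,
where
\begin{equation*}
P_w=\frac{b}{1+b}\Big(P-\frac1a\Big).
\end{equation*}
Receiver $i$ first decodes $\bv,\bw_i,\bw_j$, whose signal-to-noise ratios
are $\tau,\tau,a\tau$ with $\tau=P_w/(2+1/a)$. The MAC constraints say that
the total rate of each subset of these signals is at most $C(\cdot)$ of its
total signal-to-noise ratio. The private part is decoded last, at rate
$R_u=C\big(1/(2a)\big)$. Let $R_{\mathrm U}$ be the largest value of
$2R_u+2R_w+R_q$ under these constraints and $R_q\le C_{12}$.

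\subsection{Gap Analysis}
\begin{theorem}\label{th:univ}
If $a\le1\le aP$, then $R_{\mathrm U}\ge\Rub-2$. Hence the universal PA is
within two bits of the sum-capacity.
\end{theorem}
\begin{IEEEproof}
Put $S=\min\{C(\tau+a\tau),\,C_{12}+2C(a\tau)\}$, and take
$R_w=\min\{C(a\tau),S/2\}$ and $R_q=S-2R_w$. Then $R_q\le C_{12}$. Also
$R_q\le C(\tau)$, because $S\le C(\tau)+C(a\tau)$. The constraints on single
signals therefore hold. Every larger subset has total rate at most $S$ and
total signal-to-noise ratio at least $\tau+a\tau$, so its constraint holds
too.\footnote{The closed form in \cite[Eqs.~(19), (20)]{BMK} is $2R_u$ plus a
minimum of five terms. Each term is at least $S$, so the proof covers that
expression as well.} By (\ref{eq:t}) and (\ref{eq:raw}),
\begin{equation*}
R_{\mathrm U}\ge 2R_u+S=R(P',1/a),\qquad P'\triangleq P_w+1/a .
\end{equation*}
Here $P'\ge P/2$, since $b\ge1$. Thus $(1+a)P'\ge bP/4$, and also $1/a\ge D$.
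Evaluating (\ref{eq:A}) at $(P',1/a)$ and using $C(2r)\le C(r)+\frac12$ gives
$A_k\ge B_k-1$ for $k=1,2,3$. The term subtracted in (\ref{eq:R}) equals $1$.
\end{IEEEproof}

\section{Strong Interference Regime ($a\ge1$)}
\subsection{Achievable Sum-Rate}
Take $p=0$. Then $A_2\ge A_3=B_3$, so that
\begin{equation}\label{eq:sl}
R(P,0)=\min\{C(P+aP),B_3\}.
\end{equation}

\subsection{Upper Bounds}
The second bracket in (\ref{eq:cog}) equals
\begin{equation*}
I(\bx_2;\bx_2+\bz_2|m_1)-I(\bx_2;\bs_2|m_1).
\end{equation*}
Adding independent Gaussian noise of variance $1-1/a$ to $\bs_2/\sqrt a$
simulates $\bx_2+\bz_2$. By data processing, the bracket is at most zero.
Hence
\begin{equation}\label{eq:su}
\Cs\le\min\{C(bP),B_3\},
\end{equation}
which is the upper bound used in \cite{BMK} for this regime.

\subsection{Gap Analysis}
\begin{theorem}\label{th:strong}
If $a\ge1$, then $R(P,0)$ is within $1/2$ bit of the sum-capacity. If in
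addition $C_{12}+2C(P)\le C(P+aP)$, then $\Cs=C_{12}+2C(P)$.
\end{theorem}
\begin{IEEEproof}
By (\ref{eq:half}), the right sides of (\ref{eq:sl}) and (\ref{eq:su}) differ
by at most $1/2$. Under the additional condition both equal $B_3$.
\end{IEEEproof}

\section{GDOF Analysis}
Fix $\alpha,\beta\ge0$, and set $a=P^{\alpha-1}$ and $C_{12}=\beta C(P)$. The
GDOF is $d(\alpha,\beta)\triangleq\lim_{P\to\infty}\Cs/C(P)$. The five cases
of \cite[Theorem~3]{BMK} are contained in one formula.

\begin{theorem}
For $\alpha,\beta\ge0$,
\begin{multline*}
d(\alpha,\beta)=\min\big\{\max\{\alpha,2-\alpha\},\\
\beta+2\max\{\alpha,1-\alpha\},\ \beta+2\big\}.
\end{multline*}
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{th:all}, $\Cs$ may be replaced by $\Rub$. After division by
$C(P)$, the quantities $C(bP)$, $C(D)$, and $C(aP+D)$ tend to
$\max\{1,\alpha\}$, $\max\{0,1-\alpha\}$, and $\max\{\alpha,1-\alpha\}$,
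respectively. Substitute these limits in (\ref{eq:B}).
\end{IEEEproof}

\section{Signalling for $aP\le1$}
With $p=P$, the scheme of Section~\ref{sec:ach} leaves the link unused and
treats all interference as noise. By (\ref{eq:raw}), its sum-rate is $2C(D)$.
The bound $B_1$ then gives \cite[Theorem~4]{BMK}.

\begin{theorem}
If $aP\le1$, the sum-rate $2C(D)$ is within one bit of the sum-capacity.
\end{theorem}
\begin{IEEEproof}
Since $C(D)=C(P+aP)-C(aP)$, inequality (\ref{eq:half}) gives
$B_1-2C(D)=C(bP)-C(D)\le\frac12+C(aP)\le1$.
\end{IEEEproof}

\section{Conclusion}
Using the cooperative link only to select HK codebooks achieves the
sum-capacity of the SICUC to within $3/2$ bits. At most one bit of this gap
is due to private signals treated as noise, and at most half a bit to the
absence of coherent combining. For strong interference the private signals
can be dropped, and only the half bit remains.

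\begin{thebibliography}{15}
\bibitem{HK}
T.~S. Han and K.~Kobayashi, ``A new achievable rate region for the
interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27,
pp.~49--60, 1981.

\bibitem{ETW}
R.~Etkin, D.~Tse, and H.~Wang, ``Gaussian interference channel capacity to
within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008;
arXiv:cs/0702045.

\bibitem{BMK}
H.~Bagheri, A.~S. Motahari, and A.~K. Khandani, ``On the symmetric Gaussian
interference channel with partial unidirectional cooperation,''
arXiv:0909.2777, 2009.

\bibitem{Wu}
W.~Wu, S.~Vishwanath, and A.~Arapostathis, ``Capacity of a class of cognitive
radio channels: Interference channels with degraded message sets,''
\emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{MYK}
I.~Mari\'c, R.~D. Yates, and G.~Kramer, ``Capacity of interference channels
with partial transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory},
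vol.~53, pp.~3536--3548, 2007.

\bibitem{BMK2}
H.~Bagheri, A.~S. Motahari, and A.~K. Khandani, ``Zero-forcing for the
symmetric interference channel with conferencing encoders,'' in
\emph{Proc. IEEE ISIT}, 2010.

\bibitem{WT}
I-H. Wang and D.~Tse, ``Interference mitigation through limited transmitter
cooperation,'' arXiv:1004.5421, 2010.

\bibitem{SW}
D.~Slepian and J.~K. Wolf, ``A coding theorem for multiple access channels
with correlated sources,'' \emph{Bell Syst. Tech. J.}, vol.~52, 1973.

\bibitem{Willems}
F.~M.~J. Willems, ``The discrete memoryless multiple access channel with
partially cooperating encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~29,
1983.

\bibitem{JXG}
J.~Jiang, Y.~Xin, and H.~K. Garg, ``Interference channels with common
information,'' arXiv:cs/0610107, 2006.

\bibitem{VV}
C.~S. Vaze and M.~K. Varanasi, ``Independent signaling achieves the capacity
region of the Gaussian interference channel with common information to within
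one bit,'' arXiv:1202.6658, 2012.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\bibitem{ST}
C.~Suh and D.~Tse, ``Feedback capacity of the Gaussian interference channel
to within 2 bits,'' arXiv:1005.3338, 2010.

\bibitem{TT}
E.~Telatar and D.~Tse, ``Bounds on the capacity region of a class of
interference channels,'' in \emph{Proc. IEEE ISIT}, 2007.
\end{thebibliography}
\end{document}
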